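# On Packing Integer Programs with Polylogarithmically Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Khanna asked how well a packing integer program with $n$ variables and $d$ constraints can be approximated when $d$ is polylogarithmic in $n$. Assuming the randomized Exponential Time Hypothesis, we determine the best polynomial-time ratio for $d=(\log n)^c$, for every fixed $c>0$, up to a factor $d^{\epsilon}$ with $\epsilon>0$ arbitrarily small. The answer depends on the numbers in the program. It is $\min\{\sqrt d,\ d/\log n\}$ for 0-1 matrices, $\max\{\sqrt d,\ d/\log n\}$ for numbers of $O(\log n)$ bits, and $d$ for unrestricted rationals. (A ratio below 1 is read as 1.)

If an algorithm for set packing may use each element a fixed number $B$ of times, the ratio becomes $\min\{d^{1/(B+1)},(d/\log n)^{1/B}\}$. Hence the bicriteria hardness theorem of Chekuri and Khanna survives exactly when $c\ge B+1$. For programs in which every capacity is at least $B\ge2$, our bounds are tight in some cases and leave a gap in others.

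**Keywords:** packing integer programs, set packing, multi-dimensional knapsack, congestion, approximation algorithms, hardness of approximation.

## 1 Introduction

A packing integer program (PIP) asks for a most profitable subset of $n$ items subject to $d$ capacity constraints. Its approximability is well understood at two extremes. Constant $d$ admits a polynomial time approximation scheme [9]. When $d$ is polynomial in $n$, Chekuri and Khanna [5] proved that randomized rounding is essentially optimal for 0-1 matrices. They asked whether approximability should be measured in terms of $d$ or of $n$, and singled out $d=\mathrm{polylog}(n)$ as the case to be resolved [5, Section 4.1].

We resolve this case for general PIPs, under the randomized Exponential Time Hypothesis. Both parameters matter, and $n$ enters through the quantity $d/\log n$. The precision of the input matters as well. For example, with $d=(\log n)^{3/2}$ the best ratio is about $d^{1/3}$ for 0-1 matrices, $d^{1/2}$ for numbers of logarithmic length, and $d$ for arbitrary rationals.

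### 1.1 Problem Definitions

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

**Definition 1.1 (Packing Integer Program)** *The input consists of rational $A\in[0,1]^{d\times n}$, $b\in[1,\infty)^d$ and $\pi\in[0,\infty)^n$. The task is to maximize the profit $\pi^Tx$ over $x\in\{0,1\}^n$ with $Ax\le b$. The program has* width $B$ *if every $b_i\ge B$. It is* binary *if $A$ is a 0-1 matrix and $b$ is integral. It is* short *if all numerators and denominators in $A$ and $b$ are at most $n$.*

Every PIP has width 1. A binary PIP with all capacities 1 is an instance of weighted *set packing*, with $n$ sets on $d$ elements.

**Definition 1.2 (Set Packing with Congestion $B$)** *Given an instance of set packing, output distinct input sets that cover no element more than $B$ times. Their profit is compared with that of the best family of disjoint sets.*

Throughout, $B$ is a fixed positive integer. We fix a rational $c>0$ and put $\gamma=1-1/c$. If $d=\lceil(\log n)^c\rceil$, then $d/\log n=\Theta(d^\gamma)$. The ratio of a randomized algorithm refers to its expected profit.

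**Definition 1.3 (Threshold)** *A problem has* threshold $\theta$ *if the following holds on instances with $d=\lceil(\log n)^c\rceil$. For every $\epsilon>0$, some randomized polynomial-time algorithm has ratio $O(d^{\theta+\epsilon})$, and none has ratio $O(d^{\theta-\epsilon})$.*

We use the randomized Exponential Time Hypothesis (ETH) through its consequence that no bounded-error algorithm decides 3SAT formulas with $N$ clauses in time $2^{o(N)}$ [12]. Our reductions are deterministic, so ordinary ETH suffices against deterministic algorithms.

### 1.2 Related Work and Our Results

For width $B$, randomized rounding gives ratio $O(d^{1/B})$ in general and $O(d^{1/(B+1)})$ for binary programs [16, 18]. Unless NP = ZPP, the latter exponent is optimal when $d=n^{\Omega(1)}$, even for set packing with congestion $B$ [5]. Sandeep [17] later gave nearly tight hardness results for the other two problems of [5], vector scheduling and vector bin packing.

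Our main result is the following, where $\mathrm{med}$ denotes the median.

**Theorem 1** *Assume randomized ETH. For every fixed $c$ and $B$, the thresholds are as follows.*

*(a) Binary PIPs: $\mathrm{med}\{0,\gamma,\frac12\}$.*

*(b) Set packing with congestion $B$: $\mathrm{med}\{0,\frac\gamma B,\frac1{B+1}\}$.*

*(c) Short PIPs of width $B\in\{1,2\}$: $\mathrm{med}\{\frac1{B+1},\gamma,\frac1B\}$.*

*(d) Arbitrary PIPs of width $B$: $\frac1B$.*

**Binary Programs and Set Packing:** A standard way to enforce consistency in set packing uses random partitions, as in Nisan's communication lower bound [15]. In our reduction they would give only the exponent $\gamma/(B+1)$, which falls short of (b) for every $c>1$. We use algebraically constructed partitions instead. On the algorithmic side, we obtain ratio $O(r)$ with congestion $B$ in time $(2d)^{O(d/r^B)}$ times a polynomial, for every $r\ge1$. Together these results also determine the exponential running time needed to beat randomized rounding (Corollary 1).

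**Short Programs:** The closest work is by Doron-Arad, Kulik and Manurangsi [7]. For numbers of $\beta$ bits they achieve ratio $O(\sqrt d)$ in time $(d\beta)^{O(d^2)}$ plus a polynomial. Under Gap-ETH they prove an $\Omega(\sqrt d)$ lower bound. We achieve ratio $O(r\log 2d)$ for every $r\ge\sqrt d$ in time $(2d\beta)^{O(d/r)}$ times a polynomial. At $r=\sqrt d$ this lowers the exponent from $d^2$ to $\sqrt d$, at the cost of a logarithmic factor in the ratio.

For width 1, the new part of (c) is this algorithm. The lower bound $\frac12$ is essentially that of [7]. The lower bound $\gamma$ essentially combines the trade-off for independent set in [4] with the reduction in [6]. For width 2 we need the new partitions as well.

**Arbitrary Programs:** Part (d) follows quickly from the same reduction. It shows that the restriction on the numbers in (c) is necessary.

Table 1 collects the results. Two ranges are not settled here:

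- binary programs of width $B\ge2$, without congestion, for $1<c<B+1$;
- short programs of width $B\ge3$, for $1+1/B<c<B$.

| Problem | Randomized rounding | Best ratio for $d=(\log n)^c$ |
|---|---|---|
| Binary PIPs | $\sqrt d$ | $\mathrm{med}\{1,\ d/\log n,\ \sqrt d\}$ |
| Set packing, congestion $B$ | $d^{1/(B+1)}$ | $\mathrm{med}\{1,\ (d/\log n)^{1/B},\ d^{1/(B+1)}\}$ |
| Short PIPs | $d$ | $\max\{\sqrt d,\ d/\log n\}$ |
| Short PIPs, width 2 | $\sqrt d$ | $\mathrm{med}\{d^{1/3},\ d/\log n,\ \sqrt d\}$ |
| Arbitrary PIPs, width $B$ | $d^{1/B}$ | $d^{1/B}$ |

Table 1: Polynomial-time ratios up to factors $d^{\pm\epsilon}$. The lower bounds assume randomized ETH.

### 1.3 Organization

Section 2 gives the algorithm for binary and short programs, and Section 3 the algorithm for set packing with congestion. Section 4 proves the lower bounds and completes the proof of Theorem 1.

## 2 Algorithms for Packing Integer Programs

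Both of our algorithms guess a brief description of a random sample of an optimal solution. Write $\pi(S)$ for the profit of a set $S$ of items. A *$p$-sample* keeps each item independently with probability $p$.

**Proposition 1** *Let $T$ be a $p$-sample of a set $O$ with $\pi(O)>0$. Either some item of $O$ has profit at least $p\pi(O)/8$, or $\Pr[\pi(T)\ge p\pi(O)/2]\ge1/2$.*

**Proof.** If there is no such item, then $\pi(T)$ has mean $p\pi(O)$ and variance at most $p^2\pi(O)^2/8$. Apply Chebyshev's inequality. □

In this section $r\ge1$, and we treat two cases together.

- **Binary case:** the program is binary. Put $\beta=1$.
- **Rational case:** the program has width $B$, the numerators and denominators in $A$ and $b$ have at most $\beta$ bits, and $r\ge d^{1/(B+1)}$.

### 2.1 Templates

Put $a_{ij}=A_{ij}/b_i$, so that every capacity becomes 1. Let $\Lambda=16\lceil\ln(4d)\rceil$.

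**Preprocessing Step:** Each entry receives a *cap* $\hat a_{ij}\ge a_{ij}$. In the binary case $\hat a_{ij}=a_{ij}$. In the rational case, round the deficit $1/B-a_{ij}$ down to a power of two, leaving zero unchanged, and let $1/B-\hat a_{ij}$ be the result. Then

$$\tfrac1B-\hat a_{ij}\ \ge\ \tfrac12\left(\tfrac1B-a_{ij}\right).\tag{1}$$

The idea of rounding deficits comes from [7]. A nonzero deficit is at least $2^{-O(\beta)}$, so in both cases each row has $O(\beta)$ distinct caps.

**Slots:** We place items in slots $0,1,\dots,d$. Slot 0 holds any number of items, and each other slot holds at most one.

**Definition 2.1** *A* template *is a set of at most $d/r$ triples $(i,s,\kappa)$, where $i$ is a row, $s\in[d]$ is a slot, and $\kappa$ is a cap occurring in row $i$. Each pair $(i,s)$ occurs in at most one triple, and every row $i$ satisfies*

$$\tau_i:=1-\sum_{(i,s,\kappa)}\kappa\ \ge\ 0 .$$

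There are $(2d\beta)^{O(d/r)}$ templates. Fix one. A slot-item pair $(s,j)$ is *admissible* if, for every row $i$:

- $a_{ij}\le\kappa$ when the template contains a triple $(i,s,\kappa)$;
- $a_{ij}\le2\tau_i/\Lambda$ otherwise.

The *light load* $\ell_i(s,j)$ is 0 in the first case and $a_{ij}$ in the second. Consider the following linear program, with a variable $y_{sj}\ge0$ for each admissible pair.

$$
\begin{aligned}
\text{maximize }\ &\sum_{s,j}\pi_jy_{sj}\\
\text{subject to }\ &\sum_s y_{sj}\le1 &&\text{for every item } j,\\
&\sum_j y_{sj}\le1 &&\text{for every slot } s\ge1,\\
&\sum_{s,j}\ell_i(s,j)\,y_{sj}\le2\tau_i &&\text{for every row } i.
\end{aligned}
$$

**Lemma 2.1** *A solution of this linear program with value $Z$ can be rounded in polynomial time to a feasible solution of the PIP with expected profit at least $Z/32$.*

**Proof.** Draw each pair independently with probability $y_{sj}/16$. If the light load of the drawn pairs exceeds $\tau_i$ in some row $i$, return the empty set. Otherwise, discard every pair that shares its item, or a nonzero slot, with another drawn pair, and return the remaining items. In row $i$ the entries covered by triples sum to at most $1-\tau_i$, and the others to at most $\tau_i$. So the output is feasible.

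Condition on drawing a given pair. It collides with another pair with probability at most $1/8$. A row with $\tau_i=0$ has no light load. In any other row, the given pair contributes at most $2\tau_i/\Lambda\le\tau_i/2$. The other pairs contribute independent amounts in $[0,2\tau_i/\Lambda]$, with total mean at most $\tau_i/8$. By the Chernoff bound, their sum exceeds $\tau_i/2$ with probability at most $(e/4)^{\Lambda/4}\le1/(4d)$. The given pair therefore survives with probability at least $1-1/8-1/4>1/2$. □

### 2.2 Existence of a Good Template

**Lemma 2.2** *Let $O$ be an optimal solution, with $\pi(O)>0$, and let $p=1/(8r\Lambda)$. Either some item has profit at least $p\pi(O)/8$, or the linear program of some template has value at least $p\pi(O)/2$.*

**Proof.** Suppose there is no such item, and let $T$ be a $p$-sample of $O$. For each row $i$, scan the items of $O$ in nonincreasing order of $a_{ij}$, maintaining a slack $\sigma$ that starts at 1. At item $j$ do the following.

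- If $a_{ij}\le\sigma/\Lambda$, stop.
- Otherwise, if $j\in T$, *mark* the entry $(i,j)$ and subtract $a_{ij}$ from $\sigma$.

Let $\sigma_i$ be the final slack.

Since $O$ is feasible, its unmarked entries in row $i$ always sum to at most $\sigma$. Fewer than $\Lambda$ of them can exceed $\sigma/\Lambda$. Thus, at the start of the scan or just after a mark, the conditional probability of a further mark is at most $p\Lambda=1/(8r)$. So a row receives at least $m$ marks with probability at most $(8r)^{-m}$.

The expected total number of marks is therefore at most $d/(7r)$, and the total exceeds $d/r$ with probability at most $1/7$. In the rational case, some row has more than $B$ marks with probability at most $d(8r)^{-(B+1)}\le1/64$. By Proposition 1 we can fix $T$ such that neither event occurs and $\pi(T)\ge p\pi(O)/2$.

Give each item with a marked entry its own nonzero slot, and put the rest of $T$ in slot 0. For each marked entry $(i,j)$, with $j$ in slot $s$, take the triple $(i,s,\hat a_{ij})$. In the binary case $\tau_i=\sigma_i$. In the rational case, if row $i$ has $m\le B$ marks, then (1) gives

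$$\tau_i=\frac{B-m}{B}+\sum_{(i,j)\text{ marked}}\left(\frac1B-\hat a_{ij}\right)\ \ge\ \frac{\sigma_i}2 .$$

So the triples form a template. The unmarked entries of $T$ in row $i$ come at or after the point where the scan stopped. Each is therefore at most $\sigma_i/\Lambda\le2\tau_i/\Lambda$, and their sum is at most $\sigma_i\le2\tau_i$. Hence our placement of $T$ is a solution of the linear program. □

**Theorem 2** *In both the binary and the rational case, there is a randomized $O(r\log2d)$-approximation algorithm whose running time is $(2d\beta)^{O(d/r)}$ times a polynomial in the input length.*

**Proof.** Solve the linear program of every template and round the best solution. Return the result or the most profitable single item, whichever is better. A single item is always feasible, so Lemmas 2.1 and 2.2 give expected profit at least $p\pi(O)/64$. □

## 3 Algorithms for Set Packing with Congestion

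With congestion $B$, the amount to be guessed falls from about $d/r$ to about $d/r^B$. The algorithm imitates a sample of the optimum one set at a time. It copies an optimal set exactly on the elements that are almost full, and matches only a few counts elsewhere.

Call a set *small* if it has at most $r^B$ elements, and *large* otherwise. Small sets are handled by rounding with alteration, as in [1].

**Lemma 3.1** *If there is a disjoint family of small sets with profit $Z$, then in polynomial time we can find a family with congestion at most $B$ and expected profit at least $Z/(4r)$.*

**Proof.** Let $x$ be an optimal fractional packing of the small sets with capacities 1. Draw set $j$ independently with probability $x_j/(2r)$. Delete a drawn set if one of its elements lies in at least $B$ other drawn sets. The remaining family has congestion at most $B$. A drawn set is deleted with probability at most $r^B(2r)^{-B}\le1/2$. □

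**Packing the large sets:** We choose sets one after another, allowing repetitions for now. For $0\le h\le B-2$, let $H_h$ be the set of elements covered exactly $h$ times so far. Let $H_{B-1}$ be the set of elements covered at least $B-1$ times. The current *signature* of a set $S$ is

$$\bigl(|S\cap H_0|,\ \dots,\ |S\cap H_{B-2}|;\ \ S\cap H_{B-1}\bigr).$$

Its last component is its *trace*. A *script* is a sequence of at most $d/r^B$ signatures whose traces have total size at most $4d/r^B$. There are $(2d)^{O(d/r^B)}$ scripts.

**Algorithm Imitate:**

1. For each script, start with no sets chosen and do the following.
   - (a) For each signature in turn, choose the most profitable input set that currently has that signature, breaking ties by index. Update the classes $H_h$. If there is no such set, abandon the script.
   - (b) Remove repetitions. Record the family if its congestion is at most $B$.
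2. Return the best recorded family or the best single set.

**Lemma 3.2** *If there is a disjoint family of large sets with profit $Z>0$, then Imitate returns profit at least $Z/(8Br)$.*

**Proof.** Let the family be $O_1,\dots,O_k$, so that $k\le d/r^B$. We may assume that each member has profit less than $Z/(8r)$. Let $\xi_1,\dots,\xi_k$ be independent 0-1 variables with mean $1/r$. For $u=1,\dots,k$, if $\xi_u=1$, append the current signature of $O_u$ to a sequence and process it as in step 1(a). The set $O_u$ is itself a candidate. So a set is chosen, and its profit is at least that of $O_u$.

An element is covered exactly $B-1$ times when it first belongs to $H_{B-1}$. From then on, it is covered at step $u$ only if it lies in $O_u$, which is true for at most one $u$. The congestion is therefore at most $B$, even counting repetitions. The chosen sets are nonempty, since a signature determines the size. So removing repetitions loses at most a factor $B$ in profit.

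It remains to bound the traces. For $h\le B-1$, let $N_h$ be the number of elements that ever belong to $H_h$. Thus $N_0=d$. Let $N_B$ be the total size of the traces, and let $H_h^u$ be the class $H_h$ just before step $u$. The set chosen at step $u$ has the signature of $O_u$, so

$$N_{h+1}=\sum_u\xi_u\,|O_u\cap H_h^u|\qquad(0\le h\le B-1).$$

The class $H_h^u$ depends only on $\xi_1,\dots,\xi_{u-1}$. The sets $O_u$ are disjoint, so $\sum_u|O_u\cap H_h^u|\le N_h$. It follows that $\mathbf E[N_{h+1}]\le\mathbf E[N_h]/r$, and hence $\mathbf E[N_B]\le d/r^B$.

By Markov's inequality, the sequence is a script with probability at least $3/4$. By Proposition 1, the sets $O_u$ with $\xi_u=1$ have profit at least $Z/(2r)$ with probability at least $1/2$. Some outcome has both properties, and its script yields profit at least $Z/(2Br)$. □

Either the small or the large sets carry half of the optimal profit. Running both algorithms gives the following.

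**Theorem 3** *For fixed $B$ and every $r\ge1$, set packing with congestion $B$ has a randomized $O(r)$-approximation algorithm whose running time is $(2d)^{O(d/r^B)}$ times a polynomial in the input length.*

## 4 Inapproximability Results

All our reductions use the same items. They differ only in the rows that test whether the chosen items are consistent.

### 4.1 Players, Items and Tests

We start from the following theorem of Moshkovitz and Raz.

**Proposition 2 ([13])** *For every fixed $\eta>0$ there is a polynomial-time reduction from 3SAT formulas with $N$ clauses to systems of two-variable constraints over an alphabet of constant size, with $N^{1+o(1)}$ variables and constraints. If the formula is satisfiable, so is the system. Otherwise no assignment satisfies more than an $\eta$ fraction of the constraints.*

Fix a rational $\delta\in(0,1/4)$, and put

$$K=\lceil N^\delta\rceil,\qquad L=\lceil N^{1-3\delta/4}\rceil,\qquad n=2^{\lceil N^{1-\delta/2}\rceil}.$$

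There will be $K$ *blocks* and $k$ *players*. Each player holds some of the blocks and owns some items. An item gives a *value* in $\{0,\dots,2^L-1\}$ to each block that its owner holds.

A *consistent family* consists of one item from each player, any two of which agree on their common blocks. A *conflict* consists of $B+1$ items, from distinct players, that give pairwise different values to one block.

The next lemma is a disperser argument of the kind used in [3].

**Lemma 4.1** *Let $2\le k\le N^{O(1)}$, with $N$ sufficiently large. From a formula with $N$ clauses we can construct $k$ players and at most $n$ items in time $n^{O(1)}$, with the following properties. If the formula is satisfiable, there is a consistent family. If it is not, any $K^2+2$ items from distinct players contain a conflict.*

**Proof.** Apply Proposition 2 with $\eta=1/(3B^2)$. Divide the variables into $K$ blocks of nearly equal size. An assignment to a block takes $N^{1-\delta+o(1)}\le L$ bits, so it can be encoded as a value. Let $\mu$ be the distribution on $[K]^2$ of the pair of blocks of a random constraint.

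Each player draws $\ell=\lceil\log k\rceil$ pairs independently from $\mu$ and holds the blocks occurring in them. Its items are the assignments to these blocks that satisfy every constraint belonging to one of its pairs. There are at most $k2^{2\ell L}\le n$ items. A satisfying assignment gives a consistent family.

For $Z\subseteq[K]^2$, let $m(Z)$ be the number of players with no pair in $Z$. Then

$$\mathbf E\sum_{Z:\ \mu(Z)\ge1/2}2^{m(Z)}\ \le\ 2^{K^2}(1+2^{-\ell})^k\ <\ 2^{K^2+2}.$$

Fix the draws one at a time by conditional expectations. This takes time $2^{K^2}N^{O(1)}\le n^{O(1)}$. It ensures that $m(Z)\le K^2+1$ whenever $\mu(Z)\ge1/2$.

Now take $K^2+2$ items from distinct players. The pairs drawn by none of these players form a set $Z$ with $m(Z)\ge K^2+2$. So the pairs they did draw have measure greater than $1/2$. Suppose the items contain no conflict. Then each block receives at most $B$ distinct values. Choose one of them uniformly and independently for each block, and assign the remaining blocks arbitrarily. Every constraint belonging to a drawn pair holds with probability at least $1/B^2$. Some assignment thus satisfies a fraction $1/(2B^2)>\eta$ of the constraints, and the formula is satisfiable. □

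**Definition 4.1** *A* test *is a matrix with entries in $[0,1]$ and one column per item, computable in time $n^{O(1)}$, such that*

*(i) a consistent family has load at most $B$ in every row, and*

*(ii) a conflict has load greater than $B$ in some row.*

*A test for short PIPs must have numerators and denominators at most $n$. A test for set packing with congestion $B$ must be a 0-1 matrix, with load at most 1 in (i).*

**Lemma 4.2** *Let $\theta>0$. Consider set packing with congestion $B$, short PIPs of width $B$, or arbitrary PIPs of width $B$. Suppose the problem has a test with at most $Kk^{o(1)}\sum k^aL^b$ rows. Here the sum is over a fixed finite set of pairs with $a\ge1$, $b\ge0$ and $a\theta+b/c\le1$. Then, under randomized ETH, no randomized polynomial-time algorithm has ratio $O(d^{\theta-\epsilon})$ on instances with $d=\lceil(\log n)^c\rceil$, for any $\epsilon>0$.*

**Proof.** We may assume $\epsilon<\theta$. Put $d=\lceil(\log n)^c\rceil$ and $k=\lfloor d^{\theta-\epsilon/2}\rfloor$. Choose $\delta$ so small that $K\le d^{\epsilon/8}$ for large $N$.

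Give every item profit 1. Add to the test one row per player, with entry 1 on that player's items and 0 elsewhere. Set all capacities to $B$, or to 1 in the congestion problem. Since $L\le\log n\le d^{1/c}$, each monomial $k^aL^b$ is at most $d^{1-\epsilon/2}$. So for large $N$ there are at most $d$ rows. Pad to size $d\times n$ with zero rows and with zero columns of profit 0.

Any valid output has at most $B$ items per player, and hence profit at most $Bk$. It also contains no conflict. If the formula is unsatisfiable, its profit is therefore at most $s=B(K^2+1)=O(d^{\epsilon/4})$, by Lemma 4.1.

If the formula is satisfiable, the optimum is at least $k$. An algorithm with ratio $O(d^{\theta-\epsilon})$ then has expected profit $\Omega(d^{\epsilon/2})\ge s+1$. It thus exceeds $s$ with probability at least $1/(Bk)$. Repeating it $O(Bk)$ times decides the formula in time $n^{O(1)}=2^{o(N)}$. □

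### 4.2 A Family of Partitions

The test for set packing needs a *covering array* of strength $t$. This is a family of maps $f:\{0,\dots,2^L-1\}\to[k]$ with the following property: for all distinct $y_1,\dots,y_t$ and all $u_1,\dots,u_t\in[k]$, some map has $f(y_1)=u_1,\dots,f(y_t)=u_t$.

Probabilistic constructions use about $k^tL$ maps [8, 11], which is too many by a factor of up to $k$. For $t=2$, Gargano, Körner and Vaccaro [10] save this factor when $k$ is fixed and $L\to\infty$. We need the saving for every $t$, with $L$ and $k$ polynomially related, so we give a construction. It looks for an extreme coordinate at which some words differ, an idea related to [10]. Behrend's sphere [2] supplies many directions in which a coordinate can be extreme.

Let $m\ge3$ and $w=2^{m^2}$. The box $\{0,\dots,2^m-1\}^{m+3}$ has $2^{3m}w$ points. Their squared norms take at most $(m+3)4^m\le2^{3m}$ values. So the box contains a set $P$ of $w$ points of equal norm, and

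$$|P+P|\le2^{(m+1)(m+3)}=2^{4m+3}w .$$

Let $G=\mathbb F_2^{m^2}$, and fix a bijection $g:P\to G$. Define vector spaces $V_0=\mathbb F_2$ and $V_D=(V_{D-1})^P$, so that $\dim V_D=w^D$. For $x=(x_q)_{q\in P}\in V_D$, a point $s\in P+P$, and a linear functional $\lambda$ on $V_{D-1}$, put

$$\psi_s(x)=\sum_{p+q=s}x_q\ \in V_{D-1},\qquad \chi_{s,\lambda}(x)=\sum_{p+q=s}\lambda(x_q)\,g(p)\ \in G .$$

Both sums range over ordered pairs $p,q\in P$.

**Lemma 4.3** *Let $D\ge1$, let $X\subseteq V_D$ have at least two points, and let $z\in G$. There is an $s$ such that $\psi_s$ is not constant on $X$ and, for all $\lambda$ and all $x,x'\in X$,*

$$\chi_{s,\lambda}(x)-\chi_{s,\lambda}(x')=\lambda\bigl(\psi_s(x)-\psi_s(x')\bigr)\,z .$$

**Proof.** Let $p=g^{-1}(z)$. Among the coordinates $q\in P$ on which $X$ is not constant, choose one maximizing $\langle p,q\rangle$. Put $s=p+q$.

Suppose $s=p'+q'$ with $p'\ne p$. The points of $P$ have equal norm, so $\langle p,p'\rangle<\langle p,p\rangle$. Hence $\langle p,q'\rangle>\langle p,q\rangle$, and $X$ is constant on coordinate $q'$. Only the term $(p,q)$ therefore contributes to the differences. They equal $x_q-x'_q$ for $\psi_s$, and $\lambda(x_q-x'_q)z$ for $\chi_{s,\lambda}$. □

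**Lemma 4.4** *For fixed $t\ge1$ and $0\le D\le m$, there is a family $\mathcal F(t,D)$ of at most $2^{O_t(m^2)}w^{(t-1)D}$ pairs $(f,h)$, where $f:V_D\to G^D$, and $h:V_D\to\mathbb F_2^{t-1}$ is linear, with the following property. For every $t$-point set $X\subseteq V_D$ and every $a:X\to G^D$, some pair has $h$ injective on $X$ and $f-a$ constant on $X$.*

**Proof.** One pair suffices if $t=1$ or $D=0$. We use induction on $t$, and for fixed $t$ on $D$.

Let $X=\{x_1,\dots,x_t\}$. Write $a=(a',a'')$, where $a'$ takes values in $G$ and $a''$ in $G^{D-1}$. Obtain $s$ from Lemma 4.3 with $z=a'(x_1)-a'(x_2)$.

*Case 1: $\psi_s$ is injective on $X$.* Take $(f_0,h_0)\in\mathcal F(t,D-1)$ for the points $\psi_s(x_i)$ with targets $a''(x_i)$. The map $h=h_0\circ\psi_s$ is injective on $X$. Some coordinate $\lambda$ of $h_0$ separates $\psi_s(x_1)$ from $\psi_s(x_2)$. By Lemma 4.3, $\chi_{s,\lambda}-a'$ takes the same value at $x_1$ and $x_2$.

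We can therefore choose $\phi:\mathbb F_2^{t-1}\to G$, vanishing outside $\{h(x_3),\dots,h(x_t)\}$, so that $\chi_{s,\lambda}+\phi\circ h-a'$ is constant on $X$. Take

$$f=(\chi_{s,\lambda}+\phi\circ h,\ \ f_0\circ\psi_s).$$

*Case 2: $\psi_s$ divides $X$ into fibres $X_1,\dots,X_e$ with $2\le e<t$.* Each $t_i=|X_i|$ is less than $t$. Take $(f_i,h_i)\in\mathcal F(t_i,D)$ for $X_i$ and $a$. Let $z_i$ be the constant value of $a-f_i$ on $X_i$.

Regard $V_{D-1}$ as a subspace of $V_D$. Take $(f_0,h_0)\in\mathcal F(e,D)$ for the $e$ points $\psi_s(X_i)$ with targets $z_i$. Choose $\iota:\mathbb F_2^{e-1}\to[e]$ such that $\iota(h_0(\psi_s(x)))=i$ for $x\in X_i$. Take

$$f(x)=f_0(\psi_s(x))+f_{\iota(h_0(\psi_s(x)))}(x),\qquad h=(h_0\circ\psi_s,\ h_1,\dots,h_e).$$

Then $f-a$ is constant on $X$, and $h$ is injective on $X$. The number of coordinates of $h$ is

$$(e-1)+\sum_i(t_i-1)=t-1.\tag{2}$$

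Let $\mathcal F(t,D)$ list the pairs of these two forms over all choices of their parameters, where $\phi$ has at most $t-2$ nonzero values. Let $M(t,D)$ be the length of the list divided by $w^{(t-1)D}$.

In Case 1 there are $2^{O(m)}w$ choices of $s$, and $O_t(w^{t-2})$ choices of $\lambda$ and $\phi$. This case contributes at most $2^{O_t(m)}M(t,D-1)$.

In Case 2 there are $2^{O_t(m^2)}$ choices of $s$, $\iota$ and the fibre sizes. By induction on $t$ and (2), there are at most $2^{O_t(m^2)}w^{(t-1)D}$ choices of the pairs $(f_i,h_i)$. Hence

$$M(t,D)\le2^{O_t(m)}M(t,D-1)+2^{O_t(m^2)} .$$

Since $D\le m$, this gives $M(t,D)\le2^{O_t(m^2)}$. □

**Lemma 4.5** *For fixed $t\ge2$, a covering array of strength $t$ with at most $k^{t-1+o(1)}(k+L)$ maps can be constructed in time polynomial in $k$ and $2^L$. The $o(1)$ term tends to zero as $k\to\infty$, uniformly in $L$.*

**Proof.** Choose the least $m\ge3$ such that $v=2^{m^3}$ satisfies $v\ge k$ and $2^{v/2}\ge t^2$. Then $2^{O_t(m^2)}=k^{o(1)}$ and $v=k^{1+o(1)}$. Also $|G^m|=v$ and $|V_m|=2^v$.

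Add every constant in $G^m$ to every function $f$ of $\mathcal F(t,m)$, and compose with a surjection $G^m\to[k]$. We obtain $k^{t+o(1)}$ maps that realize all prescribed values on any $t$ points of $V_m$. The recursion lets us list these maps, and evaluate each at a given point, in time $v^{O(1)}$. If $L\le v$, embed the $2^L$ values in $V_m$, and we are done.

If $L>v$, we compose with a perfect hash family, as in [14]. A random map from the values to $V_m$ fails to be injective on a given $t$-set with probability at most $t^22^{-v}\le2^{-v/2}$. Take $1+\lfloor2tL/v\rfloor$ such maps. The expected number of $t$-sets on which all of them fail is less than 1. Conditional expectations find maps with no such $t$-set in time $2^{O_t(L)}$. The total number of compositions is $k^{t+o(1)}(1+L/k)$. □

### 4.3 Set Packing

In this subsection and the next, a problem is *$\theta$-hard* if the conclusion of Lemma 4.2 holds for it. In particular, this notion assumes randomized ETH and refers to $d=\lceil(\log n)^c\rceil$. Each row of a test concerns one block, and the value of an item means its value on that block. Entries that are not specified are zero.

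**Theorem 4** *For $c>1$, set packing with congestion $B$ is $\min\{\frac\gamma B,\frac1{B+1}\}$-hard.*

**Proof.** Take the covering array of strength $B+1$ from Lemma 4.5. Create a row for each block and each map $f$. An item of player $u$ has entry 1 if $u$ holds the block and the item's value $y$ satisfies $f(y)=u$.

In a consistent family the block has a single value $y$, so only player $f(y)$ can contribute to the row. A conflict has distinct values $y_0,\dots,y_B$, with owners $u_0,\dots,u_B$. Some map sends each $y_i$ to $u_i$, and its row has load $B+1$.

This is a test with $Kk^{o(1)}(k^{B+1}+k^BL)$ rows. Lemma 4.2 applies whenever $(B+1)\theta\le1$ and $B\theta+1/c\le1$. □

### 4.4 Programs with Rational Entries

**Theorem 5** *The following hold.*

*(i) Short PIPs of width $B$ are $\frac1{B+1}$-hard.*

*(ii) For $c>1$, short PIPs of width 1 are $\gamma$-hard.*

*(iii) For $c>1$ and $B\ge2$, short PIPs of width $B$ are $\min\{\frac\gamma{B-1},\frac1B\}$-hard.*

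*(iv) Arbitrary PIPs of width $B$ are $\frac1B$-hard.*

**Proof.** In each case we give a test and apply Lemma 4.2.

(i) We extend the comparison rows of [7]. A row is specified by a block, two distinct players $u,u'$ holding it, and a set $R$ of $B-1$ other players. Items of players in $R$ have entry 1. An item with value $y$ has entry $y/2^L$ if it belongs to $u$, and $1-y/2^L$ if it belongs to $u'$.

A consistent family has load exactly $B$. Given a conflict, let $u$ and $u'$ own two of its items, with values $y>y'$, and let $R$ own the rest. That row has load greater than $B$. There are at most $Kk^{B+1}$ rows.

(ii) As in [6], we combine entries 1 and $1/k$. A row is specified by a block, a player $u$ holding it, one of the $L$ bit positions, and a bit $z$. An item of $u$ has entry 1 if its value has bit $z$ in that position. An item of another holder has entry $1/k$ if its value has bit $1-z$ there.

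A consistent family has entries of only one of these two kinds in a row, so its load is at most 1. Two items from distinct players with different values have load $1+1/k$ in some row. There are at most $2KkL$ rows.

(iii) Use the rows of Theorem 4 with a covering array of strength $B$, and replace every zero by $1/k$. A consistent family has load at most $2\le B$. Given a conflict, some row has entry 1 on $B$ of its items, and the remaining item adds at least $1/k$. There are $Kk^{o(1)}(k^B+k^{B-1}L)$ rows.

(iv) Put $z_+(y)=(2k)^{-y-1}$ and $z_-(y)=(2k)^{y-2^L}$. A row is specified by a block, a player $u$ holding it, a set $R$ of $B-1$ other players, and a function $z\in\{z_+,z_-\}$. Items of players in $R$ have entry 1. An item with value $y$ has entry $1-kz(y)$ if it belongs to $u$. It has entry $z(y)$ if it belongs to a holder outside $R\cup\{u\}$.

A consistent family has load at most $B-kz(y)+(k-1)z(y)<B$. Given a conflict, let $u$ own one of its items, with value $y$. Let a second item have value $y'$, and let $R$ own the rest. One of the two functions satisfies $z(y')\ge2kz(y)$, and the corresponding row has load greater than $B$. There are at most $2Kk^B$ rows, and each entry has $O(2^L\log k)\le n^{O(1)}$ bits. □

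### 4.5 The Thresholds

**Proof of Theorem 1.** The lower bounds in (a) and (b) follow from Theorem 4, with $B=1$ for (a). They are trivial when the threshold is 0. Theorem 5 gives the lower bounds in (c) and (d).

Randomized rounding [16, 18] achieves the exponents $\frac12$ in (a), $\frac1{B+1}$ in (b), and $\frac1B$ in (c) and (d). For the other upper bounds, put

$$r_0=\max\left\{1,\ \frac{d\log2d}{\log n}\right\}=d^{\max\{0,\gamma\}+o(1)},$$

so that $(2d)^{O(d/r_0)}=n^{O(1)}$. For (a), use Theorem 2 with $r=r_0$. For (b), use Theorem 3 with $r=r_0^{1/B}$. For (c), use Theorem 2 with $r=\max\{r_0,d^{1/(B+1)}\}$, noting that $\beta=O(\log n)=d^{O(1)}$. In each case the better of the two algorithms attains the stated median. □

The theorem also gives the cost of beating randomized rounding when $d$ is unrestricted.

**Corollary 1** *Fix $B$ and $0<\alpha<\frac1{B+1}$. Set packing with congestion $B$ has a randomized $O(d^\alpha)$-approximation in time $2^{O(d^{1-B\alpha}\log2d)}$ times a polynomial in the input length. Under randomized ETH, the exponent cannot be reduced to $O(d^{1-B\alpha-\epsilon})$ for any $\epsilon>0$.*

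**Proof.** The algorithm is that of Theorem 3. For the lower bound, decrease $\epsilon$ so that $1-B\alpha-\epsilon$ is a positive rational, and call this number $1/c$. A faster algorithm would run in polynomial time when $d=\lceil(\log n)^c\rceil$. But $\gamma/B=\alpha+\epsilon/B$, so the threshold in Theorem 1(b) exceeds $\alpha$. □

## 5 Conclusions

Under randomized ETH, we have found the approximation thresholds for binary, short and arbitrary packing integer programs with polylogarithmically many constraints, and for set packing with any fixed congestion.

Larger widths are only partly settled. For binary programs of width $B\ge2$, Theorem 4 applies with all capacities set to $B$. Together with Theorem 2 and randomized rounding, it places the best exponent between $\mathrm{med}\{0,\frac\gamma B,\frac1{B+1}\}$ and $\mathrm{med}\{0,\gamma,\frac1{B+1}\}$. These bounds agree for $c\le1$ and for $c\ge B+1$. For short programs of width $B\ge3$, our bounds agree for $c\le1+1/B$ and for $c\ge B$.

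The analysis of Imitate relies on each element having only one owner in the optimum. Extending it to $B$ owners is a natural route to closing the gap for binary programs.
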